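# Maximizing a Kernel Estimate in High Dimension: The Exact Limit of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimate of the mode obtained by maximizing a compactly supported kernel estimate $f_n$, and ask what can be achieved in time polynomial in the sample size and the dimension. For the uniform kernel the answer is exact. If some ball contains a fraction $\rho$ of the sample, one can find a ball of the same radius containing a fraction $\Gamma(\rho)-\varepsilon$, where $\Gamma(\rho)$ is the probability that a standard normal variable exceeds $\sqrt{(1-\rho)/\rho}$. Under the randomized exponential time hypothesis, the fraction $\Gamma(\rho)+\varepsilon$ cannot be guaranteed for any $0<\rho<1$. Under the same hypothesis, and for all the usual compactly supported kernels, the maximum of $f_n$ cannot be approached within a factor $n^{1-\varepsilon}$. The factor $n$ achieved by the best sample point is therefore essentially optimal.

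*Index Terms* — Multivariate probability density, mode, kernel estimate, densest ball, computational complexity.

*AMS Classification*: 62G05, 68Q17.

## 1 Introduction

Since Parzen [23] and Chernoff [7], the standard way to estimate the mode of a density has been to maximize a kernel estimate. In fixed dimension the problem is well understood, and minimax rates can be reached in linear time (Arias-Castro, Qiao and Zheng [3]). In cluster analysis and in the search for high density regions, however, the dimension is often large, and the maximization itself becomes the main obstacle.

Let $X_1,\ldots,X_n$ be independent observations in $\mathbb R^d$ with density $f$, distribution $\mu$ and empirical measure $\mu_n$. For a kernel $K$ and a bandwidth $h>0$, set
$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat\theta_n\in\operatorname{argmax}_{\mathbb R^d}f_n. \tag{1.1}$$
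When $K$ is uniform on the unit ball, $f_n(x)$ is proportional to the empirical mass of the closed ball $B(x,h)$. Then $\hat\theta_n$ is Chernoff's estimate, the center of a ball holding the most observations. We judge an estimate by the mass of the ball around it, the best possible value being the *modal mass*
$$\rho(\mu,h)=\sup_{x\in\mathbb R^d}\mu\big(B(x,h)\big).$$
Statistically this task is easy: $\hat\theta_n$ captures $\rho(\mu,h)-\varepsilon$ as soon as $n$ is of order $d/\varepsilon^2$. But a search over a grid takes time exponential in $d$.

For this reason Abraham, Biau and Cadre [2], following Devroye [8], studied the estimate $\theta_n$ that maximizes $f_n$ over the sample $S_n=\{X_1,\ldots,X_n\}$. They obtained its consistency and a rate of convergence in fixed dimension, and stressed its computational advantage when $d$ is large. This advantage has a price. Let $f$ be uniform on the unit ball and $h=1$, so that the modal mass is one. With probability at least $1-n2^{-d}$, every observation has norm at least $1/2$, and then $\mu(B(\theta_n,1))\le(15/16)^{d/2}$. One would like to know how much of such a loss is due to the choice of $S_n$ as a grid, and how much must be paid by every fast procedure.

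We answer this question. Let $\bar\Phi(t)$ be the probability that a standard normal variable exceeds $t$, and put
$$\Gamma(\rho)=\bar\Phi\Big(\sqrt{\frac{1-\rho}\rho}\Big),\quad 0<\rho\le1,\qquad\Gamma(0)=0. \tag{1.2}$$
We enlarge $S_n$ to a random grid of polynomial size whose best point captures the mass $\Gamma(\rho(\mu,h))-\varepsilon$, for every density and every dimension. We then show, under a standard complexity hypothesis, that no polynomial time estimate has a better guarantee at any value of the modal mass in $(0,1)$.

Section 2 states these two theorems and a third one on general kernels. Section 3 compares them with earlier work. Section 4 contains the proofs, and the appendix collects the properties of $\Gamma$ that they use.

## 2 Main results

The notation $\|.\|$ stands for the Euclidean norm of a vector, a matrix or a tensor. Estimates are randomized algorithms, and time is counted in bit operations. For a given sample, the coordinates and $h$ are rational, and polynomial time refers to the length of the input. For a density, the estimate may draw independent observations and read their binary digits, at unit cost per digit.

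The lower bounds rest on the randomized exponential time hypothesis (see Impagliazzo, Paturi and Zane [17]):

**(H)** No randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{\mathrm o(N)}$, with error probability at most $1/3$.

### 2.1 A polynomial time estimate

**Theorem 2.1** *For every $\varepsilon>0$ there is an estimate $\tilde\theta_n$, computable in polynomial time, such that for all $d$, $n$, $h$ and every sample, with probability at least $0.99$,*
$$\mu_n\big(B(\tilde\theta_n,h)\big)\ge\Gamma\big(\rho(\mu_n,h)\big)-\varepsilon.$$

The radius is exactly the same on both sides. The estimate maximizes $f_n$, for the uniform kernel, over a finite set containing $S_n$. Hence $f_n(\tilde\theta_n)\ge f_n(\theta_n)$, and the proofs of consistency and rate in [2] apply to it as well.

Balls have Vapnik–Chervonenkis dimension $d+1$, so that $\mathbf E\sup_B|\mu_n(B)-\mu(B)|=\mathrm O(\sqrt{d/n})$ (Devroye and Lugosi [9]). Together with the uniform continuity of $\Gamma$, this gives the following.

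**Corollary 2.1** *There is a constant $C(\varepsilon)$ such that, for every density on $\mathbb R^d$, every $h>0$ and all $n\ge C(\varepsilon)d$,*
$$\mathbf P\Big(\mu\big(B(\tilde\theta_n,h)\big)\ge\Gamma\big(\rho(\mu,h)\big)-2\varepsilon\Big)\ge0.9.$$

### 2.2 Optimality of the function $\Gamma$

**Theorem 2.2** *Assume (H). Let $0<\rho<1$, $\varepsilon>0$ and $0<c<1$. There is no estimate $T$, with running time at most $\exp\big((\log d)^{2-c}\big)$, such that*
$$\mathbf P\Big(\mu\big(B(T,1+d^{-c})\big)\ge\Gamma(\rho)+\varepsilon\Big)\ge\frac23$$
*for all large $d$ and all densities on $\mathbb R^d$ with $\rho(\mu,1)\ge\rho$.*

The excluded estimates may use more than polynomially many observations, and a ball whose volume is too large by a factor of about $\exp(d^{1-c})$. In particular, they cannot locate the center of a heaviest unit ball within distance $d^{-c}$.

**Corollary 2.2** *Assume (H), and let $0<\rho<1$ and $\varepsilon>0$. No polynomial time algorithm, given any sample with $\rho(\mu_n,h)\ge\rho$, finds with probability $2/3$ a point $x$ such that $\mu_n(B(x,h))\ge\Gamma(\rho)+\varepsilon$.*

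Thus $\Gamma$ is the exact limit of polynomial time. Some values are given below.

| mass of the best ball, $\rho$ | 0.99 | 0.9 | 0.5 | 0.2 | 0.1 |
|---|---|---|---|---|---|
| attainable mass, $\Gamma(\rho)$ | 0.460 | 0.369 | 0.159 | 0.023 | 0.0013 |

Formula (1.2) has a simple meaning. By Cantelli's inequality, $\sqrt{(1-\rho)/\rho}$ is the highest level that a centered variable of unit variance can reach with probability $\rho$. A Gaussian variable reaches this level with probability $\Gamma(\rho)$. Theorem 2.1 turns information on two moments into a Gaussian guarantee, and Theorem 2.2 says that in the worst case nothing more can be exploited.

### 2.3 Other kernels

As in [2], let $K$ be proportional to $M(\|.\|)$, where $M$ is bounded, nonincreasing and zero on $(1,\infty)$. We suppose that, for some $L>0$ and $\kappa\ge0$,
$$M(r)\ge L(1-r)^\kappa,\qquad0\le r<1. \tag{2.1}$$
This covers the uniform, triangular, Epanechnikov, biweight, triweight, tricube and cosine kernels. Each sample point contributes to its own value of $f_n$, so that $f_n(\theta_n)\ge n^{-1}\sup f_n$. The exponent in this trivial bound cannot be improved.

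**Theorem 2.3** *Assume (H) and (2.1), and let $\varepsilon>0$. No polynomial time algorithm finds, for every sample and bandwidth and with probability $2/3$, a point $x$ such that*
$$f_n(x)\ge n^{-1+\varepsilon}\sup_{\mathbb R^d}f_n.$$

## 3 Discussion

For the uniform kernel, computing (1.1) is known as the densest ball problem. Ben-David, Eiron and Simon [6] proved that it is NP-hard to approximate within some constant factor. If the radius may be multiplied by a fixed number larger than one, the whole modal mass can be captured in polynomial time, see [6] and Bădoiu, Har-Peled and Indyk [4]. This multiplies the volume by a factor exponential in $d$. Gao, Shan, Srinivas and Vijayaraghavan [11] studied the volume needed to keep the mass, and showed that ellipsoids do much better than balls for that purpose.

With the radius fixed, we know of no earlier guarantee that stays away from zero as $d$ and $n$ grow, and of no earlier matching bounds. The limit $\Gamma(1)=1/2$ parallels the hardness of learning noisy half-spaces (Feldman, Gopalan, Khot and Ponnuswami [10], Guruswami and Raghavendra [14]).

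For Gaussian and related kernels, Lee, Li, Musco, Phillips and Tai [19] and Luo, Musco and Widdershoven [20] gave quasi-polynomial algorithms. The latter authors proved NP-hardness for the uniform kernel at relative accuracy $1/n$, and asked for hardness results for kernels used in practice. Under (H), Theorem 2.3 gives the optimal exponent for the classical compactly supported ones.

Some condition on the kernel is needed in that theorem. Shenmaier [26] constructs in polynomial time a set containing, for every $x$, a point $x'$ with $\|x'-X_i\|\le(1+\varepsilon)\|x-X_i\|$ for all $i$. For the Gaussian kernel this yields a factor $n^{\mathrm O(\varepsilon)}$. For a continuous compactly supported kernel, it shows that a large loss can only occur when $\sup f_n$ is small compared with $K(0)/h^d$.

Our proofs borrow several ideas. Gaussian rounding of a semidefinite relaxation goes back to Goemans and Williamson [12]. Selecting a solution of small norm, so that it correlates with an unknown optimum, comes from list-decodable regression (Karmalkar, Klivans and Kothari [18], Raghavendra and Yau [25]). The lower bounds start from a theorem of Harrow and Montanaro [15] on product vectors, which Barak et al. [5] used to prove the hardness of maximizing fourth moments. Hopkins and Li [16] studied the difficulty of detecting heavy-tailed directions, under the small set expansion hypothesis. The new step in our lower bound is to embed the problem of [15] in Wiener chaos. The fourth moment theorem then makes every projection nearly Gaussian in one case, while one projection is nearly extremal for Cantelli's inequality in the other.

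The results have limitations. The degree of the polynomial in Theorem 2.1 depends on $\varepsilon$ and is far too large for practice. The densities behind Theorem 2.2 are irregular, and more may be possible under shape constraints. We do not know whether (H) can be replaced by a weaker assumption such as $\mathrm{NP}\not\subset\mathrm{BPP}$, nor whether (2.1) can be dropped for compactly supported kernels.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

By scaling, take $h=1$, and let $\varepsilon<1$. Write $\rho_n=\rho(\mu_n,1)$, and let $\hat\theta_n$ be the center of a unit ball of empirical mass $\rho_n$. Set
$$\eta=\varepsilon^2/100,\qquad q=1-\eta^6/20,\qquad\gamma=\eta^3/d,$$
and let $J$ be the least integer with $q^J\le\gamma$.

We first attach a concave program to a point $m$ and a radius $r>0$. Put
$$y_i=X_i-m,\qquad b_i=\frac{\|y_i\|^2+(1-\eta)r^2-1}{2r}.$$
For every $u\in\mathbb R^d$,
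$$\|m+ru-X_i\|^2-1=2r\big(b_i-\langle u,y_i\rangle\big)+r^2\big(\|u\|^2-1+\eta\big). \tag{4.1}$$
Let $\mathcal C$ be the convex set of pairs $(v,S)$, where $v\in\mathbb R^d$ and $S$ is a symmetric matrix such that $\operatorname{tr}S\le1$ and $S-vv^T$ is positive semidefinite. With $a_i=\langle v,y_i\rangle-b_i$ and $\sigma_i^2=y_i^T(S-vv^T)y_i$, define
$$\psi_i(v,S)=\inf_{z\ge0}\big[1+2za_i+z^2(a_i^2+\sigma_i^2)\big]=\begin{cases}1&\text{if }a_i\ge0,\\ \sigma_i^2/(\sigma_i^2+a_i^2)&\text{if }a_i<0.\end{cases}$$
Both $a_i$ and $a_i^2+\sigma_i^2$ are affine in $(v,S)$. Hence $\psi=n^{-1}\sum_i\psi_i$ is concave, with values in $[0,1]$. Moreover, $\psi_i(u,uu^T)$ is the indicator of $\langle u,y_i\rangle\ge b_i$. The program is
$$\text{maximize }\ \psi(v,S)-\eta^{-4}\|S\|^2\ \text{ over }\mathcal C. \tag{4.2}$$
The objective is bounded, concave and explicitly computable, and $\mathcal C$ contains a ball of radius of order $1/d$ around $(0,I/2d)$. The ellipsoid method [13] therefore finds, in polynomial time, a point of $\mathcal C$ within $\eta^6$ of the maximum.

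A *run* starts from a sample point $m_0$. For $j=0,\ldots,J-1$, with $m=m_j$ and $r=q^j$, it performs the following step, with independent random draws.

1. Compute $(v,S)$ solving (4.2) within $\eta^6$.
2. Draw $U\sim\mathcal N\big(v,(1-\eta)^2(S-vv^T)\big)$ and record the point $m+rU$.
3. Draw $G\sim\mathcal N(0,S)$. Let $m_{j+1}$ be $m$ or $m+r\eta^3G/5$, each with probability $1/2$.

At the end, the run records $m_J+\eta^2Z/d$, where $Z\sim\mathcal N(0,I)$. We make $\lceil10\cdot8^J/\varepsilon\rceil$ runs from each sample point. The estimate $\tilde\theta_n$ maximizes $\mu_n(B(x,1))$ over $S_n$ and all the recorded points. Since $J\le1+20\eta^{-6}\log(d/\eta^3)$, the total time is polynomial.

The analysis uses two lemmas. The first says that each step either has a fair chance of approaching $\hat\theta_n$, or records a point that is good on average.

**Lemma 4.1** *Suppose that $\|\hat\theta_n-m\|\le r$ at step $j$. Conditionally on the past, at least one of the following holds:*

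(i) $\mathbf P\big(\|\hat\theta_n-m_{j+1}\|\le qr\big)\ge1/8$;

(ii) $\mathbf E\,\mu_n\big(B(m+rU,1)\big)\ge\Gamma(\rho_n)-\varepsilon/2$.

**Proof of Lemma 4.1** Put $u=(\hat\theta_n-m)/r$, so that $\|u\|\le1$. If $\|u\|^2<1-\eta$, then $\|u\|\le q$, and the choice $m_{j+1}=m$ gives (i).

Suppose next that $u^TSu>\eta^5$. Then $\mathbf P(\langle G,u\rangle\ge\eta^3)\ge\bar\Phi(\sqrt\eta)\ge0.45$, while $\mathbf P(\|G\|^2>5)\le0.2$. With probability at least $1/4$, we thus have
$$\|u-\eta^3G/5\|^2\le1-2\eta^6/5+\eta^6/5\le q^2,$$
and (i) holds again.

It remains to prove (ii) when $\|u\|^2\ge1-\eta$ and $u^TSu\le\eta^5$. By (4.1), every $X_i$ in $B(\hat\theta_n,1)$ satisfies $\langle u,y_i\rangle\ge b_i$. Hence $\psi(u,uu^T)\ge\rho_n$. Compare $(v,S)$ with $(1-\tau)(v,S)+\tau(u,uu^T)$, where $\tau=\eta^5$. Concavity of $\psi$ and near optimality give
$$\eta^6\ge\tau\big(\rho_n-\psi(v,S)\big)-\eta^{-4}\big(2\tau\,u^TSu+\tau^2\big),$$
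whence $\psi(v,S)\ge\rho_n-4\eta$. Comparison with $(0,0)$ gives $\eta^{-4}\|S\|^2\le1+\eta^6$, whence $\|S\|\le2\eta^2$.

It follows that $\|v\|^2\le2\eta^2$ and $\|S-vv^T\|\le2\eta^2$. Therefore
$$\mathbf E\|U\|^2\le2\eta^2+(1-\eta)^2\le1-7\eta/4$$
and
$$\operatorname{Var}\|U\|^2\le4v^T(S-vv^T)v+2\|S-vv^T\|^2\le24\eta^4.$$
By Chebyshev's inequality,
$$\mathbf P\big(\|U\|^2>1-5\eta/4\big)\le96\eta^2\le\eta. \tag{4.3}$$

The variable $\langle U,y_i\rangle-b_i$ is normal, with mean $a_i$ and standard deviation $(1-\eta)\sigma_i$. By Proposition A.2, it is nonnegative with probability at least $\Gamma(\psi_i(v,S))-\eta$. When it is nonnegative and $\|U\|^2\le1-5\eta/4$, identity (4.1) shows that
$$\|m+rU-X_i\|^2\le1-\eta r^2/4.$$
Using (4.3), and then the convexity and modulus of continuity of $\Gamma$ (Proposition A.1), we obtain
$$\begin{aligned}\mathbf E\,\mu_n\big(B(m+rU,1)\big)&\ge\frac1n\sum_{i=1}^n\Gamma\big(\psi_i(v,S)\big)-2\eta\\&\ge\Gamma\big(\psi(v,S)\big)-2\eta\\&\ge\Gamma(\rho_n)-2\sqrt\eta-2\eta.\end{aligned}$$
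This proves (ii). ■

**Lemma 4.2** *If $\|\hat\theta_n-m\|\le\gamma$, then $\mathbf E\,\mu_n\big(B(m+\eta^2Z/d,1)\big)\ge\Gamma(\rho_n)-\varepsilon/2$.*

**Proof of Lemma 4.2** Let $X_i\in B(\hat\theta_n,1)$ and $y=X_i-m$, so that $\|y\|\le1+\gamma$. The probability that $\|y-\eta^2Z/d\|^2\le1-\gamma$ is a nonincreasing function of $\|y\|$. To bound it from below, we may take $y=(1+\gamma,0,\ldots,0)$. If $Z_1\ge5\eta/2$ and $\|Z\|^2\le d/\eta$, then
$$\|y-\eta^2Z/d\|^2\le1+3\gamma-5\gamma+\gamma=1-\gamma.$$
This event has probability at least $1/2-2\eta$. The expectation is thus at least $\rho_n/2-2\eta$, and $\rho_n/2\ge\Gamma(\rho_n)$ by Proposition A.1. ■

**Proof of Theorem 2.1** We may assume that $\Gamma(\rho_n)>\varepsilon$. Call $x$ good if $\mu_n(B(x,1))\ge\Gamma(\rho_n)-\varepsilon$. As masses are at most one, a random point with expected mass at least $\Gamma(\rho_n)-\varepsilon/2$ is good with probability at least $\varepsilon/2$.

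Apply Lemma 4.2 for $j=J$, and then Lemma 4.1 for decreasing $j$. We find that a run with $\|\hat\theta_n-m_j\|\le q^j$ records a good point with conditional probability at least $8^{j-J}\varepsilon/2$. Some sample point lies in $B(\hat\theta_n,1)$, and each run started there succeeds with probability at least $8^{-J}\varepsilon/2$. All these runs fail with probability at most $e^{-5}<0.01$. ■

**Remark** The sample points counted in the two lemmas lie within distance $1-\delta_0$ of the recorded point, where $\delta_0=\eta\gamma^2/8$. The contraction in (i) holds with a margin of at least $\eta^6\gamma/20$. It is therefore enough to generate the Gaussian vectors to an accuracy polynomial in $1/d$. Likewise, in Corollary 2.1 the observations need only be known within $\delta=\delta_0/4$: one works with the radius $1+\delta$, and compares the recorded points by their masses at radius $1-\delta$.

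### 4.2 Proof of Theorem 2.2

We use two published results. The first is the matrix form of the two-prover protocol for 3-SAT of Harrow and Montanaro [15], which builds on Aaronson et al. [1]; see also [5].

**Proposition 4.1** ([15]) *Fix $s>0$. With every 3-CNF formula with $N$ clauses one can associate an integer $D_0\le\exp\big(\sqrt N(\log N)^{\mathrm O(1)}\big)$ and a Hermitian matrix $0\le H\le I$ on $\mathbb C^{D_0}\otimes\mathbb C^{D_0}$, such that*
$$\max_{\|y\|=\|z\|=1}\big\langle y\otimes z,H(y\otimes z)\big\rangle$$
*equals $1$ if the formula is satisfiable, and is at most $s$ otherwise. The matrix can be computed in time polynomial in $D_0$ and the inverse of the desired accuracy.*

The second is the fourth moment theorem of Nualart and Peccati [22] and Peccati and Tudor [24]; see Nourdin and Peccati [21], Chapter 6. Let $\xi$ be standard normal in $\mathbb R^D$. Let $\mathrm{He}_k$ be the monic Hermite polynomials, and put $h_k=\mathrm{He}_k/\sqrt{k!}$. Define the symmetric random tensor $W_k\in(\mathbb R^D)^{\otimes k}$ by
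$$W_k(i_1,\ldots,i_k)=\frac1{\sqrt{k!}}\prod_{j=1}^D\mathrm{He}_{n_j}(\xi_j),$$
where $n_j$ is the number of indices equal to $j$. For a symmetric tensor $g$, the variable $\langle g,W_k\rangle$ is centered with variance $\|g\|^2$. Such variables of different orders are uncorrelated, and $\langle w^{\otimes k},W_k\rangle=h_k(\langle w,\xi\rangle)$ for every unit vector $w$.

Denote by $\|g\|_*$ the maximum of $\langle g,y\otimes z\rangle$ over $1\le j<k$ and over unit tensors $y$ and $z$ of orders $j$ and $k-j$.

**Proposition 4.2** ([22, 24]) *Fix $k_0\ge2$. Consider a sequence of families $(g_2,\ldots,g_{k_0})$ of symmetric tensors, $g_k$ of order $k$, in possibly varying dimensions $D$. If $\|g_k\|\to\sigma_k$ and $\|g_k\|_*\to0$ for each $k$, then $\sum_k\langle g_k,W_k\rangle$ converges in distribution to $\mathcal N\big(0,\sum_k\sigma_k^2\big)$.*

The usual hypothesis is that the contractions $g_k\otimes_jg_k$, $1\le j<k$, tend to zero. It holds here because $\|g\otimes_jg\|\le\|g\|_*\|g\|$.

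The proof of Theorem 2.2 relies on three lemmas. We may assume that $D_0\ge N$.

**Lemma 4.3** *Let $D=D_0^4$. From $H$ one can compute, in time $D^{\mathrm O(1)}$, a real symmetric matrix $0\le A\le I$ on $\mathbb R^D\otimes\mathbb R^D$ with the following properties.*

(i) *If the formula is satisfiable, then $A(w\otimes w)=w\otimes w$ for some unit vector $w\in\mathbb R^D$.*

(ii) *Otherwise, $\langle y\otimes z,A(y\otimes z)\rangle\le s\|y\|^2\|z\|^2$ for all $y,z\in\mathbb R^D$. The same bound holds when $y$ and $z$ are tensors and $A$ acts on one index of each.*

**Proof of Lemma 4.3** The bound for tensors follows from the bound for vectors by fixing the remaining indices and summing over them. This observation also applies to $H$.

Let $E$ be the $D$-dimensional space of complex matrices $(w_{ij,kl})$ on $\mathbb C^{D_0}\otimes\mathbb C^{D_0}$. Let $H'$ be the operator on $E\otimes E$ that applies $H$ to the index $i$ of the first factor and the index $j$ of the second. Then $0\le H'\le I$. If the formula is unsatisfiable, $H'$ obeys the bound in (ii), by the observation above.

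If the formula is satisfiable, then $H(y\otimes z)=y\otimes z$ for some unit vectors $y$ and $z$. The matrix $w_{ij,kl}=y_iz_j\bar y_k\bar z_l$ is Hermitian, has norm one, and satisfies $H'(w\otimes w)=w\otimes w$.

Take an orthonormal basis of $E$ made of Hermitian matrices, so that $w$ has real coordinates. Let $A$ be the entrywise real part of the matrix of $H'$ in the product basis. On real vectors $A$ and $H'$ have the same quadratic form, and the claims follow. ■

**Lemma 4.4** *Let $0<\rho<1$, $\varepsilon>0$ and $0<t_0<t_3<\sqrt{(1-\rho)/\rho}$. There are constants $s>0$ and $\rho'>\rho$ with the following property. From $A$ one can build, in time $D^{\mathrm O(1)}$, a polynomial $Y$ in $\xi$ of bounded degree, with values in $\mathbb R^p$, $D\le p\le D^{\mathrm O(1)}$, such that $\mathbf E\|Y\|^2\le p$ and:*

(i) *if the formula is satisfiable, then $\mathbf P(\langle u,Y\rangle\ge t_3)\ge\rho'$ for some $u$ with $\|u\|\le1$;*

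(ii) *otherwise, $\mathbf P(\langle u,Y\rangle\ge t_0)\le\bar\Phi(t_0)+\varepsilon/8$ for all $u$ with $\|u\|\le1$.*

**Proof of Lemma 4.4** Choose $\pi\in(\rho,1)$ with $\sqrt{(1-\pi)/\pi}>t_3$, and $z$ with $2\bar\Phi(z)=\pi$. Under the standard normal law, the function
$$x\mapsto\frac{\mathbf 1_{\{|x|\ge z\}}-\pi}{\sqrt{\pi(1-\pi)}}$$
is even, centered and of variance one. It equals $\sqrt{(1-\pi)/\pi}$ with probability $\pi$. Its Hermite expansion starts at degree two and converges in probability. Truncating it, we obtain a polynomial $\phi=\sum_{k=2}^{k_0}c_kh_k$ with $\sum c_k^2\le1$, which is at least $t_3$ with a probability $\rho'>\rho$. The integer $k_0$ does not depend on $s$.

For $2\le k\le k_0$, let $A^{(ij)}$ be the operator on $(\mathbb R^D)^{\otimes k}$ that applies $A$ to the indices in positions $i$ and $j$. With $\ell=\lceil1/s\rceil$, set
$$A_k=\frac1{k(k-1)}\sum_{i\ne j}A^{(ij)},\qquad Y=\big(A_k^\ell W_k\big)_{2\le k\le k_0}.$$
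We have $0\le A_k\le I$, and $A_k$ commutes with all permutations of the indices. Given $u=(u_k)$ with $\|u\|\le1$, let $v_k$ be the symmetrization of $u_k$, and put $g_k=A_k^\ell v_k$. The $g_k$ are symmetric, and
$$\langle u,Y\rangle=\sum_{k=2}^{k_0}\langle g_k,W_k\rangle,\qquad\sum_k\|g_k\|^2\le1. \tag{4.4}$$
In particular, each coordinate of $Y$ has second moment at most one.

If the formula is satisfiable, take $u_k=c_kw^{\otimes k}$. Then $g_k=u_k$ and $\langle u,Y\rangle=\phi(\langle w,\xi\rangle)$, which proves (i).

Suppose that it is not, and write $Q=A^{(1k)}$. Since $g_k$ is symmetric,
$$\|(I-Q)g_k\|^2\le\langle g_k,(I-Q)g_k\rangle=\langle g_k,(I-A_k)g_k\rangle\le\max_{0\le x\le1}x^{2\ell}(1-x)\le s.$$
For unit tensors $y$ and $z$ of orders $j$ and $k-j$, Lemma 4.3 gives
$$\|Q(y\otimes z)\|^2\le\langle y\otimes z,Q(y\otimes z)\rangle\le s.$$
Consequently,
$$\langle g_k,y\otimes z\rangle=\langle g_k,Q(y\otimes z)\rangle+\langle(I-Q)g_k,y\otimes z\rangle\le2\sqrt s,$$
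that is, $\|g_k\|_*\le2\sqrt s$.

If (ii) failed for arbitrarily small $s$, there would be a sequence of variables (4.4) with $\|g_k\|_*\to0$, each reaching $t_0$ with probability more than $\bar\Phi(t_0)+\varepsilon/8$. Along a subsequence the norms $\|g_k\|$ converge. By Proposition 4.2, the variables then converge in distribution to a centered normal law of variance at most one. Such a law gives mass at most $\bar\Phi(t_0)$ to the closed set $[t_0,\infty)$, a contradiction. ■

The last lemma turns half-spaces into balls. Given a random vector $Y$ in $\mathbb R^p$, a number $R>0$ and an integer $d>p$, let $Y'$ be the projection of $Y$ on $B(0,R)$. Let $\zeta$ be independent of $Y$ and uniform on $\{\pm(d-p)^{-1/2}\}^{d-p}$. Define
$$X=\Big(Y',\sqrt{R^2-\|Y'\|^2}\;\zeta\Big)\in\mathbb R^d,\qquad r(t)=\sqrt{R^2-t^2}. \tag{4.5}$$

**Lemma 4.5** *For $0<t'<t<R$ and $\|u_0\|\le1$,*
$$\mathbf P\Big(X\in B\big((tu_0,0),r(t)\big)\Big)\ge\mathbf P\big(\langle u_0,Y\rangle\ge t\big)-\mathbf P\big(\|Y\|>R\big),$$
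*and*
$$\sup_{x\in\mathbb R^d}\mathbf P\Big(X\in B\big(x,r(t)\big)\Big)\le\sup_{\|u\|\le1}\mathbf P\big(\langle u,Y\rangle\ge t'\big)+\exp\Big(-\frac{(d-p)(t-t')^2}{2R^2}\Big).$$

**Proof of Lemma 4.5** Since $\|X\|=R$, we have $X\in B(x,r(t))$ if and only if $2\langle x,X\rangle\ge t^2+\|x\|^2$. This gives the first bound.

For the second, the same inequality forces $x\ne0$ and $\langle x/\|x\|,X\rangle\ge t$. Write $x/\|x\|=(u,u')$. Then $\langle u,Y'\rangle\ge t'$ or $R\langle u',\zeta\rangle\ge t-t'$. The first event implies $\langle u,Y\rangle\ge t'$, and Hoeffding's inequality bounds the probability of the second. ■

**Proof of Theorem 2.2** Choose
$$0<t_0<t_1<t_2<t_3<\sqrt{(1-\rho)/\rho}\quad\text{with}\quad\bar\Phi(t_0)\le\Gamma(\rho)+\varepsilon/4.$$
Given a formula with $N$ clauses, $N$ large, build $Y$ as in Lemma 4.4. Define $X$ by (4.5), with $R=p$ and $d=p^{\lceil3/c\rceil}$, and put $\delta=p^{-3}$. Then $d^{-c}\le\delta$, whereas the ratios of the $r(t_j)$ differ from one by amounts of order $p^{-2}$. Hence
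$$\frac{r(t_3)}{r(t_2)}+\delta\le1,\qquad1+2d^{-c}+\delta\le\frac{r(t_1)}{r(t_2)}. \tag{4.6}$$

By computing $A$ and $\xi$ to an accuracy polynomial in $1/D$, we can generate from fair bits, in time $D^{\mathrm O(1)}$, a dyadic approximation of $X/r(t_2)$. We complete its coordinates with independent fair digits. The resulting vector has a density, and with enough accuracy it lies within $\delta$ of $X/r(t_2)$ with probability at least $1-\delta$. Let $\mu$ be its distribution.

If the formula is satisfiable, Lemmas 4.4 and 4.5, Markov's inequality and (4.6) give
$$\rho(\mu,1)\ge\rho'-1/p-\delta\ge\rho.$$
If it is not, the same lemmas and (4.6) give
$$\rho(\mu,1+2d^{-c})\le\bar\Phi(t_0)+\frac\varepsilon8+\exp\Big(-\frac{(d-p)(t_1-t_0)^2}{2p^2}\Big)+\delta\le\Gamma(\rho)+\frac\varepsilon2.$$

Suppose that the estimate $T$ exists, and run it on observations from $\mu$. A bounded number of fresh observations, read to finite precision, distinguish with high probability between
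$$\mu\big(B(T,1+d^{-c})\big)\ge\Gamma(\rho)+\varepsilon\quad\text{and}\quad\mu\big(B(T,1+2d^{-c})\big)\le\Gamma(\rho)+\varepsilon/2.$$
After a bounded number of repetitions, this decides satisfiability with error probability at most $1/3$. Since $\log d\le\sqrt N(\log N)^{\mathrm O(1)}$, the total time is
$$D^{\mathrm O(1)}\exp\Big(\mathrm O\big((\log d)^{2-c}\big)\Big)=2^{\mathrm o(N)},$$
contrary to (H). ■

**Proof of Corollary 2.2** Suppose that such an algorithm exists. By repetition, we may assume that it succeeds with probability $0.9$. Choose $\rho_1\in(\rho,1)$ with $\Gamma(\rho_1)\le\Gamma(\rho)+\varepsilon/4$.

Given a density with $\rho(\mu,1)\ge\rho_1$, draw $Cd$ observations. Here $C$ is so large that $\sup_B|\mu_n(B)-\mu(B)|\le\min(\rho_1-\rho,\varepsilon/4)$ with probability at least $0.9$. Round the observations within distance $1/d$, and run the algorithm with $h=1+1/d$. With probability at least $0.8$, its output satisfies $\mu(B(x,1+2/d))\ge\Gamma(\rho_1)+\varepsilon/2$. This contradicts Theorem 2.2 with $c=1/2$. ■

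### 4.3 Proof of Theorem 2.3

Let $\varepsilon<1$, $\lambda=\lceil(12+4\kappa)/\varepsilon\rceil$ and $s=1/(2\lambda^2)$. Given a formula, take $A$ from Lemma 4.3 and set
$$Y=A(\xi\otimes\xi'),$$
where $\xi$ and $\xi'$ are independent and standard normal in $\mathbb R^D$. Define $X$ by (4.5), with $p=R=D^2$ and $d=D^6$. Put $t=\log D$ and $n=D^\lambda$. All the bounds below are for large $D$.

Since $r(2t)-r(3t)\ge5t^2/(2R)$, we can choose a rational $h$ with
$$r(3t)+2/R\le h\le r(2t)-2/R.$$
In time $D^{\mathrm O(1)}$ we generate a rational sample whose points, with probability tending to one, lie within $1/R$ of $n$ independent copies of $X$.

Suppose first that the formula is satisfiable. Then $\langle w\otimes w,Y\rangle$ is the product of two independent standard normal variables. It reaches $3t$ with probability at least $\bar\Phi(\sqrt{3t})^2\ge2D^{-4}$. Also, $\|Y\|\le\|\xi\|\|\xi'\|$, so that $\mathbf P(\|Y\|>R)\le2e^{-D}$. By Lemma 4.5, some ball $B(x_0,r(3t))$ contains $X$ with probability at least $D^{-4}$.

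With probability tending to one, at least $nD^{-4}/2$ sample points therefore lie within distance $h-1/R\le h(1-D^{-4})$ of $x_0$. By (2.1),
$$\sum_{i=1}^nM\big(\|x_0-X_i\|/h\big)\ge\frac L2\,nD^{-4-4\kappa}.$$
If $f_n(x)\ge n^{-1+\varepsilon}\sup f_n$, the corresponding sum at $x$ is at least $LD^8/2$. As $M$ is bounded and vanishes on $(1,\infty)$, the ball $B(x,h)$ then contains more than $D^7$ sample points.

Suppose now that the formula is unsatisfiable, and let $\|u\|\le1$. View $Au$ as a $D\times D$ matrix, with singular values $s_j$. We have $\sum s_j^2\le1$. Moreover $s_j^2\le s$, because $\|A(y\otimes z)\|^2\le s$ for all unit vectors $y$ and $z$. Since $\lambda^2s=1/2$,
$$\mathbf Ee^{\lambda\langle u,Y\rangle}=\prod_j\big(1-\lambda^2s_j^2\big)^{-1/2}\le e^{\lambda^2}.$$
Thus $\mathbf P(\langle u,Y\rangle\ge t)\le e^{\lambda^2}/n$. By Lemma 4.5, every ball of radius $r(2t)$ contains $X$ with probability at most $2e^{\lambda^2}/n$.

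The number of copies of $X$ in such a ball is binomial with bounded mean. It exceeds $D^7$ with probability $\mathrm O(e^{-D^7})$. Take a union bound over a $1/R$-net of $B(0,2R)$ with at most $(1+4R^2)^d=\exp\big(\mathrm O(D^6\log D)\big)$ points. Balls of radius $r(2t)$ centered outside $B(0,2R)$ contain no copy of $X$, and $h+2/R\le r(2t)$. Hence, with probability tending to one, no ball of radius $h$ contains more than $D^7$ sample points.

Counting the sample points in $B(x,h)$, where $x$ is the output of the supposed algorithm, therefore distinguishes the two cases. A bounded number of repetitions decides satisfiability in time $D^{\mathrm O(1)}=2^{\mathrm o(N)}$, contrary to (H). ■

## A Appendix: on the function $\Gamma$

**Proposition A.1** *The function $\Gamma$ is continuous, increasing and convex on $[0,1]$. Moreover $\Gamma(\rho)\le\rho/2$, and $\Gamma(b)-\Gamma(a)\le\sqrt x$ whenever $b-a\le x$ and $0\le x\le1/2$.*

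**Proof of Proposition A.1** Write $\rho=1/(1+t^2)$ with $t>0$, and let $\varphi$ be the standard normal density. Then
$$\Gamma'(\rho)=\frac{(1+t^2)^2\varphi(t)}{2t}.$$
The logarithmic derivative of this expression with respect to $t$ is
$$\frac{4t}{1+t^2}-t-\frac1t=-\frac{(1-t^2)^2}{t(1+t^2)}\le0.$$
As $t$ decreases when $\rho$ increases, $\Gamma$ is convex. Since $\Gamma(0)=0$ and $\Gamma(1)=1/2$, it follows that $\Gamma(\rho)\le\rho/2$. Convexity also gives
$$\Gamma(b)-\Gamma(a)\le\Gamma(1)-\Gamma(1-x)\le\varphi(0)\sqrt{x/(1-x)}\le\sqrt x.\qquad■$$

**Proposition A.2** *Let $a\in\mathbb R$, $\sigma\ge0$ and $0\le\eta\le1/2$. Put $\psi=1$ if $a\ge0$, and $\psi=\sigma^2/(\sigma^2+a^2)$ otherwise. A normal variable with mean $a$ and standard deviation $(1-\eta)\sigma$ is nonnegative with probability at least $\Gamma(\psi)-\eta$.*

**Proof of Proposition A.2** If $a\ge0$, the probability is at least $1/2=\Gamma(1)$. If $a<0$ and $\sigma=0$, then $\Gamma(\psi)=0$. In the remaining case, let $t=|a|/\sigma$, so that $\Gamma(\psi)=\bar\Phi(t)$. Since $t\varphi(t)\le1/4$, the probability is
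$$\bar\Phi\Big(\frac t{1-\eta}\Big)\ge\bar\Phi(t)-\frac{\eta}{1-\eta}\,t\varphi(t)\ge\bar\Phi(t)-\eta.\qquad■$$
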